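\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Minimax Optimality and Uniqueness for\\ OGM, OGM-G, and Lemniscate Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns minimax optimal fixed-step first-order methods for smooth convex minimization. Grimmer, Jo, and Park proved that OGM, OGM-G, and Lemniscate acceleration are each the only optimal fixed-step method for their performance criterion. We prove all three theorems by one short argument. Restricting to functions whose gradient is a projection onto a polytope, a separating hyperplane turns any guarantee into a diagonally dominant matrix. The maximum principle turns this matrix into a polygonal path in the plane. At the optimal rate only one path is possible, and its chord lengths give the stepsizes. The argument needs no interpolation theorem, triangular factorization, theory of singular $M$-matrices, or semidefinite completion.
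\end{abstract}

\section{Introduction}

Consider minimizing a convex function $f\colon\mathbb R^d\to\mathbb R$ that has a $1$-Lipschitz gradient and a minimizer $x_\star$, with $f_\star=f(x_\star)$. An instance is such a function together with a starting point $x_0$. Let $\mathtt P_{\mathtt{dist}}(d)$ be the set of instances with $\frac12\|x_0-x_\star\|^2\le1$ for some minimizer, and $\mathtt P_{\mathtt{subopt}}(d)$ the set of those with $f(x_0)-f_\star\le1$. Other smoothness constants and initial bounds reduce to these by scaling.

Fix $N\ge1$. A fixed-step method is a real lower triangular matrix $W$ with unit diagonal, indexed by $0,\dots,N$. It generates the points
\begin{equation}\label{eq:method}
 x_n=x_0-\sum_{i<n}W_{n,i}\,g_i,\qquad g_i=\nabla f(x_i).
\end{equation}
Optimizing over all such $W$ gives three design problems:
\begin{align}
 r_{D\to F}&=\inf_W\ \sup_{(f,x_0)\in\mathtt P_{\mathtt{dist}}(d)} f(x_N)-f_\star,\label{eq:DF}\\
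 r_{F\to G}&=\inf_W\ \sup_{(f,x_0)\in\mathtt P_{\mathtt{subopt}}(d)} \tfrac12\|\nabla f(x_N)\|^2,\label{eq:FG}\\
 r_{D\to G}&=\inf_W\ \sup_{(f,x_0)\in\mathtt P_{\mathtt{dist}}(d)} \tfrac12\|\nabla f(x_N)\|^2.\label{eq:DG}
\end{align}
Grimmer, Jo, and Park~\cite{GJP26} solved all three for $d\ge N+2$. We give a simpler proof of their theorems, which also covers $d=N+1$. The constants $\theta_N$ and $\Omega_N$ are defined in~\eqref{eq:theta} and~\eqref{eq:rho}.

\begin{theorem}\label{thm:DF}
For $d\ge N+1$, problem~\eqref{eq:DF} has exactly one solution, the optimized gradient method (OGM) of~\cite{KF16}, and $r_{D\to F}=1/\theta_N^2=\Theta(1/N^2)$.
\end{theorem}
\begin{theorem}\label{thm:FG}
For $d\ge N+1$, problem~\eqref{eq:FG} has exactly one solution, the method OGM-G of~\cite{KF21}, and $r_{F\to G}=1/\theta_N^2=\Theta(1/N^2)$.
\end{theorem}
\begin{theorem}\label{thm:DG}
For $d\ge N+1$, problem~\eqref{eq:DG} has exactly one solution, the Lemniscate method of~\cite{KRD26}, and $r_{D\to G}=1/\Omega_N^2=\Theta(1/N^4)$.
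\end{theorem}

The proof in~\cite{GJP26} treats the problems one at a time. For each, it derives a dual semidefinite program, verifies strong duality, factors a possibly singular multiplier matrix into triangular matrices, eliminates $W$ by a completion argument, identifies the optimal factors, and shows that nearly optimal factors converge to them. We keep its strategy of reducing a multiplier matrix to a scalar problem. Three changes remove most of the work.

First, we discard all instances except those whose gradient is a projection. Function values then cease to be variables, and one separating hyperplane supplies multipliers for all three problems. Second, we do not factor the multiplier matrix. We test it on solutions of $N+1$ linear systems, and the signs and bounds we need come from the maximum principle. Third, we show that a planar inequality, used in~\cite{GJP26} for~\eqref{eq:DG} alone, governs all three problems. A single equality analysis then gives one formula for the three methods,
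\begin{equation}\label{eq:chord}
 \sum_{j=i}^nW_{n,j}=\frac{\|P_{n+1}-P_i\|^2}{2m\,X_{n+1}Y_i}\qquad\forall\,0\le i\le n\le N,
\end{equation}
where $m^2$ is the optimal rate and $P_k=(X_k,Y_k)$ is an explicit path in the plane.

As in~\cite{GJP26}, the main proof quotes the known convergence guarantees of the three methods, and optimality is proved among fixed-step methods only.

\paragraph{Outline.} Section~\ref{sec:prelim} constructs the multipliers and test vectors and discusses earlier work. Section~\ref{sec:main} proves Theorems~\ref{thm:DF}--\ref{thm:DG} together. Appendix~\ref{app:attain}, which the main proof does not need, derives the quoted guarantees from~\eqref{eq:chord}.

\section{Preliminaries}\label{sec:prelim}

Fix $d\ge N+1$ and one of the three problems, and write $r(W)$ for its inner supremum. We record the choice of problem by setting
\[
 (\alpha,\beta)=(1,0)\ \text{ for }D\to F,\qquad (\alpha,\beta)=(0,1)\ \text{ for }F\to G,\qquad (\alpha,\beta)=(0,0)\ \text{ for }D\to G.
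\]
The standard basis of $\mathbb R^{N+1}$ is $e_0,\dots,e_N$, and $\one$ is its sum. Vector inequalities are entrywise.

\paragraph{Projection Instances.}
For a polytope $K$ containing the origin, let
\[
 f_K(x)=\max_{g\in K}\ \ip{g}{x}-\tfrac12\|g\|^2 .
\]
The unique maximizer is the projection of $x$ onto $K$. Hence $f_K$ is convex, and its gradient is this projection, which is $1$-Lipschitz. Also $f_K\ge0=f_K(0)$, so we may take $x_\star=0$ and $f_\star=0$. Our lower bounds use only these functions.

\begin{proposition}[Multipliers]\label{prop:mult}
Suppose $r(W)\le m^2$ with $m>0$. For every $\eta>0$ there is a matrix $A$ with nonpositive off-diagonal entries, $A\one>0$, and $m(A\one)_N\ge\alpha$, such that
\begin{equation}\label{eq:cert}
 g_N^2+2m\ip{x_0\one-Wg}{Ag}+\beta m^2(x_0-g_0)^2\le(1+\eta)m^2x_0^2
 \qquad\forall\,x_0\in\mathbb R,\ g\in\mathbb R^{N+1}.
\end{equation}
\end{proposition}

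\begin{proof}
For arbitrary vectors $x_0,g_0,\dots,g_N$ in a Euclidean space, put $g_\star=0$ and $y_i=x_0-\sum_{j\le i}W_{i,j}g_j$. For $0\le i\le N$ and $j\in\{0,\dots,N,\star\}\setminus\{i\}$, define
\[
 \mathcal Q_{i,j}=\ip{y_i}{g_i-g_j},\qquad
 \mathcal E=\|g_N\|^2+2\alpha\ip{y_N}{g_N}-m^2\bigl(\|x_0\|^2-\beta\|y_0\|^2\bigr).
\]
Suppose every $\mathcal Q_{i,j}\ge0$. This says that $g_i$ is the projection of $x_i=y_i+g_i$ onto $K=\operatorname{conv}\{0,g_0,\dots,g_N\}$. So the $x_i$ are the iterates~\eqref{eq:method} on $f_K$, and
\[
 2f_K(x_N)=\|g_N\|^2+2\ip{y_N}{g_N},\qquad 2f_K(x_0)=\|x_0\|^2-\|y_0\|^2 .
\]
Thus $\mathcal E/2$ is the final measure minus $m^2$ times the initial measure. We claim $\mathcal E\le0$. Projecting $x_0$ onto the span of the $g_i$ changes no $\mathcal Q_{i,j}$ and does not decrease $\mathcal E$, so we may assume the vectors lie in $\mathbb R^d$. Scaling all of them by $c$ multiplies both measures by $c^2$, so the claim follows from $r(W)\le m^2$.

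If in addition $\mathcal E_\eta:=\mathcal E-\eta m^2\|x_0\|^2\ge0$, then $x_0=0$. The method then starts at a minimizer, and every $g_i$ is zero too.

The quantities $\mathcal E_\eta$ and $\mathcal Q_{i,j}$ are linear in the Gram matrix $G$ of $x_0,g_0,\dots,g_N$. We have shown that the compact convex set
$\{(\mathcal E_\eta,\mathcal Q)(G): G\succeq0,\ \operatorname{tr}G=1\}$
misses the nonnegative orthant. Strict separation gives nonnegative weights whose weighted sum is negative on this set. By compactness we may perturb the weights to be positive. After normalizing,
\[
 \mathcal E_\eta+\sum_{i,j}\lambda_{i,j}\mathcal Q_{i,j}\le0\qquad\forall\,G\succeq0,\qquad\text{with all }\lambda_{i,j}>0 .
\]
Now take $x_0$ and the $g_i$ to be scalars, so $y=x_0\one-Wg$. Define $A$ by
\[
 2m(Ag)_i=2\alpha(e_N)_i\,g_N+\sum_j\lambda_{i,j}(g_i-g_j).
\]
The last inequality becomes~\eqref{eq:cert}. Moreover $2mA_{i,j}=-\lambda_{i,j}$ for $j\ne i$, and $2m(A\one)_i=2\alpha(e_N)_i+\lambda_{i,\star}$.
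\end{proof}

\paragraph{Test Vectors and the Maximum Principle.}
Nonnegative vectors $u^k,v^k\in\mathbb R^{N+1}$, $0\le k\le N+1$, will be called \emph{test vectors} for a matrix $A$ if
\begin{equation}\label{eq:test}
 Au^k+v^k=e_N,\qquad u^k_i=0\ \ \forall i<k,\qquad v^k_i=0\ \ \forall i\ge k,\qquad u^k_N=\max_iu^k_i .
\end{equation}
When $A$ has nonpositive off-diagonal entries, every vector $u$ satisfies
\begin{equation}\label{eq:maxp}
 (Au)_i=(A\one)_i\,u_i+\sum_{j\ne i}|A_{i,j}|\,(u_i-u_j).
\end{equation}

\begin{lemma}\label{lem:test}
Every matrix $A$ with nonpositive off-diagonal entries and $A\one>0$ has test vectors.
\end{lemma}

\begin{proof}
Take $u^{N+1}=0$ and $v^{N+1}=e_N$. Let $k\le N$. The principal submatrix of $A$ on $\{k,\dots,N\}$ is strictly diagonally dominant, hence invertible. So some $u^k\neq0$ supported on these indices has $(Au^k)_i=(e_N)_i$ for all $i\ge k$. By~\eqref{eq:maxp}, a negative minimum of $u^k$ at $i$ would give $(Au^k)_i<0$, so $u^k\ge0$. Likewise its positive maximum occurs where $(Au^k)_i>0$, that is, at $i=N$. Finally, $v^k=e_N-Au^k$ vanishes for $i\ge k$ and has $v^k_i=\sum_{j\ge k}|A_{i,j}|u^k_j\ge0$ for $i<k$.
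\end{proof}

\subsection{Related Work}

\paragraph{Optimized gradient methods.}
Performance estimation, including the use of Gram matrices and multipliers, is due to Drori and Teboulle~\cite{DT14} and Taylor, Hendrickx, and Glineur~\cite{THG17}. It produced OGM~\cite{DT14,KF16}, OGM-G~\cite{KF21}, and Lemniscate acceleration~\cite{KRD26}. Drori~\cite{DR17} proved that OGM is optimal even among adaptive deterministic methods.

The closest work is~\cite{GJP26}, and we borrow from it in three places. Our inequality~\eqref{eq:path} and its solution by half-angles appear in its Section~5 for $D\to G$. The comparison with $\theta_k$ in Lemma~\ref{lem:path} is the induction in its Lemma~3.1. It also obtains uniqueness from a semidefinite slack with zero diagonal. In its notation, our coordinates $(X_k,Y_k)$ are $(E_{k-1},D_k)$, and our vectors $u^k-u^{k+1}$ are multiples of the columns of $C^{-1}$.

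\paragraph{Projection instances.}
The functions $f_K$ are Moreau envelopes of support functions, and they generalize the Huber functions used in~\cite{DT14}. Ma and Chen~\cite{MC26} and Du~\cite{Du26} use them, with the same conditions $\mathcal Q_{i,j}\ge0$, to build explicit hard instances for gradient descent and for Nesterov's method. We construct no particular instance and instead dualize over the whole family.

\paragraph{H-duality and neighboring uniqueness questions.}
H-duality~\cite{KOPR23,SW26} is a time reversal of methods that exchanges OGM and OGM-G. It appears below as a reflection of the plane, much as it appears in~\cite{GJP26} as a reversal of indices. For strongly convex functions, the H-dual of the information-theoretic exact method is the unique optimal fixed-step method for the gradient-to-gradient criterion~\cite{VGGT26}. Uniqueness fails for nonexpansive fixed-point problems~\cite{YKSR24} and for Lipschitz convex minimization~\cite{ZG26}.

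\section{Uniqueness and Optimality of the Three Methods}\label{sec:main}

Let $\theta_{-1}=0$, and let $\theta_0=1,\theta_1,\dots,\theta_N$ be the positive solutions of
\begin{equation}\label{eq:theta}
 \theta_k^2-\theta_k=\theta_{k-1}^2\quad\forall\,0\le k<N,\qquad \theta_N^2-\theta_N=2\theta_{N-1}^2 .
\end{equation}
The Lemniscate method is defined from the numbers $\Omega_N>0$ and $1=\rho_0>\rho_1>\dots>\rho_{N+1}=0$ with
\begin{equation}\label{eq:rho}
 \Omega_N(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2)\qquad\forall\,0\le k\le N,
\end{equation}
which exist and are unique by~\cite{KRD26}. Put $m_\star=1/\theta_N$ for $D\to F$ and $F\to G$, and $m_\star=1/\Omega_N$ for $D\to G$. Let $W^\star$ be the matrix of OGM, OGM-G, or the Lemniscate method, respectively. These matrices are written out in Appendix~\ref{app:attain}. Here we need only their guarantees~\cite{KF16,KF21,KRD26}, which hold in every dimension and read
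\begin{equation}\label{eq:upper}
 r(W^\star)\le m_\star^2 .
\end{equation}

Both recurrences solve the same problem in the plane. For $m>0$, an \emph{$m$-path} is a sequence of points $P_k=(X_k,Y_k)\in[0,\infty)^2$, $0\le k\le N+1$, with $X_0=0$, $P_{N+1}=(1,0)$, and
\begin{equation}\label{eq:path}
 \|P_{k+1}-P_k\|^2\le2m\,X_{k+1}Y_k\qquad\forall\,0\le k\le N.
\end{equation}
We call it \emph{admissible} if it also meets the side condition of the chosen problem:
\[
 D\to F:\ \ Y_k\le m\ \ \forall k,\qquad\quad F\to G:\ \ X_k\le mY_0\ \ \forall k,\qquad\quad D\to G:\ \ \text{none}.
\]
An admissible $m$-path remains admissible when $m$ increases.

\begin{lemma}[The Path Problem]\label{lem:path}
For $m=m_\star$ there is exactly one admissible $m$-path $P^\star$, namely
\[
\begin{aligned}
 D\to F:&\quad P_k=(2m^2\theta_{k-1}^2,\ m)\quad\forall k\le N,\qquad P_{N+1}=(1,0),\\
 F\to G:&\quad P_0=(0,\ 1/m),\qquad P_k=(1,\ 2m\theta_{N-k}^2)\quad\forall k\ge1,\\
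 D\to G:&\quad P_k=(1-\rho_k^2,\ 2\rho_k)/(1+\rho_k^2)\quad\forall k.
\end{aligned}
\]
On this path, the two sides of~\eqref{eq:path} are equal and positive for every $k$.
\end{lemma}

\begin{proof}
If $Y_k=0$, then~\eqref{eq:path} makes the path constant from $P_k$ on, so $P_k=(1,0)$. Hence every $m$-path has $Y_0>0$ and avoids the origin.

\emph{The case $D\to F$.} The last equation in~\eqref{eq:theta} says $1-m=2m^2\theta_{N-1}^2$. The listed path therefore has steps of length $2m^2\theta_k$ for $k<N$ and a last step $(m,-m)$, so it satisfies~\eqref{eq:path} with equality.

Given any admissible path, write $X_{k+1}=2m^2t_k^2$ with $t_k\ge0$, so $t_{-1}=0$. For $k<N$, inequality~\eqref{eq:path} and $Y_k\le m$ give $t_k^2-t_k\le t_{k-1}^2$. By induction $t_k\le\theta_k$ for $k<N$, and once this is strict it stays strict. The last step of~\eqref{eq:path} reads
\[
 (1-X_N)^2+(m-Y_N)^2\le m^2 ,
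\]
so $X_N\ge1-m$, that is, $t_{N-1}\ge\theta_{N-1}$. Hence $t_k=\theta_k$ for all $k<N$, and $Y_N=m$. For $k<N$ we now have $(X_{k+1}-X_k)^2=2m^2X_{k+1}>0$, so~\eqref{eq:path} forces $Y_k=m$.

\emph{The case $F\to G$.} The reflection
\begin{equation}\label{eq:reflect}
 \widehat P_k=(Y_{N+1-k},\ X_{N+1-k})/Y_0
\end{equation}
is an involution on $m$-paths. It preserves equality in~\eqref{eq:path} and exchanges the two side conditions, so this case follows from the previous one.

\emph{The case $D\to G$.} Write $P_k=R_k(1-t_k^2,\,2t_k)$ with $R_k>0$ and $t_k\in[0,1]$, so $t_0=1$ and $t_{N+1}=0$. Since $\|P_k\|\|P_{k+1}\|-\ip{P_k}{P_{k+1}}=2R_kR_{k+1}(t_k-t_{k+1})^2$, inequality~\eqref{eq:path} is equivalent to
\begin{equation}\label{eq:polar}
 \frac{(\|P_{k+1}\|-\|P_k\|)^2}{4R_kR_{k+1}}+(t_k-t_{k+1})^2\le m\,t_k(1-t_{k+1}^2).
\end{equation}
By~\eqref{eq:rho}, the listed path satisfies this with equality. For uniqueness, note that on $0\le b<a\le1$ the function
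\[
 \Psi(a,b)=\frac{(a-b)^2}{a(1-b^2)}=\frac{a-b}{1-b}\cdot\frac{1-b/a}{1+b}
\]
strictly increases in $a$ and strictly decreases in $b$, and $\Psi(\rho_k,\rho_{k+1})=m$. By~\eqref{eq:polar}, the inequalities $t_k\ge\rho_k$ and $t_{k+1}\le\rho_{k+1}$ can therefore hold together only as equalities. Starting from $t_0=\rho_0$, we get $t_k\ge\rho_k$ for all $k$, and once this is strict it stays strict. As $t_{N+1}=\rho_{N+1}$, it is never strict. Then~\eqref{eq:polar} forces every $\|P_k\|$ to equal $\|P_{N+1}\|=1$.
\end{proof}

\subsection{Projection onto the Path Problem}

Given $W$, $m$, and a matrix $A$ with test vectors, define a sequence of points and a quadratic form by
\[
 P_k=(X_k,Y_k)=(\one^\top v^k,\ u^k_N),\qquad Z(g)=2m\ip{Wg}{Ag}-(\one^\top Ag)^2-g_N^2 .
\]
By~\eqref{eq:test}, $X_0=0$ and $P_{N+1}=(1,0)$. The entries of $v^k$ lie in $[0,X_k]$, and those of $u^k$ lie in $[0,Y_k]$.

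Since $W$ is lower triangular, $Wu^k$ vanishes at all indices below $k$. Hence $\ip{Wu^k}{v^l}=0$ whenever $l\le k$. Together with $A(u^k-u^l)=v^l-v^k$, this gives
\begin{equation}\label{eq:key}
 Z(u^k-u^l)=2m\ip{Wu^k}{v^l}-\|P_l-P_k\|^2\qquad\forall\,0\le k<l\le N+1 .
\end{equation}
For $l=k+1$ only the index $k$ contributes to the inner product, and $W$ drops out:
\begin{equation}\label{eq:adjacent}
 \ip{Wu^k}{v^{k+1}}=u^k_k\,v^{k+1}_k\le Y_kX_{k+1}.
\end{equation}

\begin{lemma}[Projection onto the Path Problem]\label{lem:project}
Suppose $r(W)\le m^2$ with $0<m\le m_\star$. Then $m=m_\star$. Moreover, there is a matrix $A$ with nonpositive off-diagonal entries, $A\one\ge0$, and $Z\ge0$, which has test vectors satisfying
\begin{equation}\label{eq:tight}
 P=P^\star,\qquad u^k_k=Y_k>0,\qquad v^{k+1}=X_{k+1}e_k\ne0\qquad\forall\,0\le k\le N .
\end{equation}
\end{lemma}

\begin{proof}
For $0<\eta\le\frac12$, take $A$ from Proposition~\ref{prop:mult} and test vectors from Lemma~\ref{lem:test}. Setting $x_0=\one^\top Ag/m$ in~\eqref{eq:cert} gives
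\begin{equation}\label{eq:Zeta}
 Z(g)\ge-\eta\,(\one^\top Ag)^2\qquad\forall\,g .
\end{equation}
At $g=u^k-u^{k+1}$, equations~\eqref{eq:key} and~\eqref{eq:adjacent} then give
\begin{equation}\label{eq:chain}
 (1-\eta)\|P_{k+1}-P_k\|^2\le2m\,u^k_k\,v^{k+1}_k\le2m\,Y_kX_{k+1}.
\end{equation}
In particular $\|P_{k+1}-P_k\|^2\le4m\|P_k\|\|P_{k+1}\|$, so $\|P_k\|\le(2+4m)\|P_{k+1}\|$. As $\|P_{N+1}\|=1$, the points and the test vectors are bounded uniformly in $\eta$. Let $\eta\to0$ along a sequence on which the test vectors converge. The limit satisfies~\eqref{eq:chain} with $\eta=0$, so its points form an $m$-path.

This path is admissible. For $D\to F$, apply~\eqref{eq:maxp} at $i=N$ before taking the limit. For $k\le N$ it gives
\[
 1=(Au^k)_N\ge(A\one)_NY_k\ge Y_k/m .
\]
For $F\to G$, put $g=u^k$ and $Ag=e_N-v^k$ in~\eqref{eq:cert} and take the limit. The terms in $x_0^2$ cancel. Since the inequality holds for all real $x_0$, the coefficient of $x_0$ vanishes, which says $1-X_k=mu^k_0$. Hence $X_k\le1=mu^0_0\le mY_0$.

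Because $m\le m_\star$, Lemma~\ref{lem:path} shows that the limiting path is $P^\star$. The left side of~\eqref{eq:chain} thus tends to $2m_\star Y_kX_{k+1}>0$. This forces $m=m_\star$, $u^k_k=Y_k$, and $v^{k+1}_k=X_{k+1}=\one^\top v^{k+1}$, which is~\eqref{eq:tight}.

Finally, the limit of the triangular matrix $U=[u^0,\dots,u^N]$ has positive diagonal. So the matrices $A=[e_N-v^0,\dots,e_N-v^N]\,U^{-1}$ converge as well. Their limit has the stated signs and satisfies~\eqref{eq:test}, and~\eqref{eq:Zeta} gives $Z\ge0$.
\end{proof}

\subsection{Recovering the Method from the Path}

\begin{lemma}[The Chord Formula]\label{lem:chord}
If $r(W)\le m_\star^2$, then $W$ satisfies~\eqref{eq:chord} with $m=m_\star$ and $P=P^\star$.
\end{lemma}

\begin{proof}
Take $A$ and its test vectors from Lemma~\ref{lem:project}, and fix $i<N$. By~\eqref{eq:tight}, the number $(Au^k)_i=-v^k_i$ is nonzero exactly when $k=i+1$. The vectors $u^{i+2},\dots,u^N$ have the same span as $e_{i+2},\dots,e_N$, so $A_{i,j}=0$ for $j\ge i+2$. Next, $u^i$ attains its positive maximum at $i$. In the expansion~\eqref{eq:maxp} of $(Au^i)_i=0$, every term is therefore nonnegative, and so is zero. This gives $(A\one)_i=0$ and $A_{i,j}=0$ for $j<i$. Thus row $i$ of $A$ is a nonzero multiple of $(e_i-e_{i+1})^\top$, and $u^k_i=u^k_{i+1}$ whenever $k\ne i+1$. Consequently,
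\begin{equation}\label{eq:explicit}
 u^k=Y_k(e_k+\dots+e_N),\qquad v^{k+1}=X_{k+1}e_k\qquad\forall\,0\le k\le N .
\end{equation}

Equality holds in~\eqref{eq:adjacent} and in~\eqref{eq:path}, so~\eqref{eq:key} shows that $Z$ vanishes on the basis $u^k-u^{k+1}$, $0\le k\le N$. A nonnegative quadratic form that vanishes on a basis is zero. Applying~\eqref{eq:key} with $k=i$ and $l=n+1$ now gives
\[
 \|P_{n+1}-P_i\|^2=2m\ip{Wu^i}{v^{n+1}}=2m\,X_{n+1}Y_i\sum_{j=i}^nW_{n,j}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:DF}--\ref{thm:DG}}

By Lemma~\ref{lem:project}, no method has $r(W)<m_\star^2$. The sums in~\eqref{eq:chord} determine $W$, so by Lemma~\ref{lem:chord} at most one method has $r(W)\le m_\star^2$. By~\eqref{eq:upper}, $W^\star$ is such a method. Hence the optimal value is $m_\star^2$, and $W^\star$ alone attains it.

It remains to check the orders of growth. From~\eqref{eq:theta}, $\frac12\le\theta_k-\theta_{k-1}\le1$ for $k<N$ and $0\le\theta_N-\sqrt2\,\theta_{N-1}\le1$. So $\theta_N=\Theta(N)$. From~\eqref{eq:rho},
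\[
 \sqrt{\rho_k}-\sqrt{\rho_{k+1}}\ \le\ \frac{\rho_k-\rho_{k+1}}{\sqrt{\rho_k(1-\rho_{k+1}^2)}}=\Omega_N^{-1/2}\ \le\ \int_{\rho_{k+1}}^{\rho_k}\frac{dt}{\sqrt{t(1-t^2)}} .
\]
The integral over $[0,1]$ is finite, so summing over $k$ gives $\Omega_N=\Theta(N^2)$. \qed

\section{Conclusion}

The three design problems are one path problem under different side conditions. The path of OGM is horizontal until its last step, the path of OGM-G is its mirror image, and the Lemniscate path is inscribed in a quarter circle. In each case the steps of the path fix the rate and the longer chords fix the method. Since the lower bounds use only the functions $f_K$, the optimal values and the uniqueness statements persist for every class of instances between this family and all smooth convex functions. The argument relies on $W$ being fixed in advance, and it does not decide whether adaptive methods can improve on OGM-G or Lemniscate acceleration.

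\appendix
\section{The Three Methods from the Chord Formula}\label{app:attain}

Let $m=m_\star$ and $P=P^\star$. Write $\tau_{n,i}$ for the right side of~\eqref{eq:chord}, and let $W$ be the lower triangular matrix that~\eqref{eq:chord} defines. Its diagonal entries equal one because~\eqref{eq:path} is tight. We check directly that $W=W^\star$ and $r(W)\le m^2$, which reproves~\eqref{eq:upper}.

\subsection{Identifying the Matrices}

For $i<n$ we have $W_{n,i}=\tau_{n,i}-\tau_{n,i+1}$. We compare this with the matrices of the three methods as recorded in~\cite{GJP26}.

For $D\to F$, substituting $Y_i=Y_{i+1}=m$, $X_{i+1}=2m^2\theta_i^2$, and $X_{i+1}-X_i=2m^2\theta_i$ gives
\[
 W_{n,i}=\frac{X_{i+1}}{X_{n+1}}+2\theta_i\Bigl(1-\frac{X_{i+1}}{X_{n+1}}\Bigr).
\]
The ratio equals $\theta_i^2/\theta_n^2$ for $n<N$ and $2\theta_i^2/\theta_N^2$ for $n=N$. This is $W_{\mathtt{OGM}}$.

For $F\to G$, let $S_{i,j}=1$ if $i+j\ge N$ and $S_{i,j}=0$ otherwise, so that $(WS)_{n,N-i}=\tau_{n,i}$ for $i\le n$. The reflection~\eqref{eq:reflect} replaces $\tau_{n,i}$ by $\tau_{N-i,N-n}$, and hence transposes $WS$. So $W=SW_{\mathtt{OGM}}^\top S^{-1}$, which is OGM-G.

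For $D\to G$, put $\phi_i=1/Y_i=(1+\rho_i^2)/(2\rho_i)$. By uniqueness the path is its own reflection, so $1/X_{n+1}=\phi_{N-n}$. Its points have unit norm, so
\[
 \tau_{n,i}=\Omega_N\Bigl(\phi_i\phi_{N-n}-\frac{X_i}{Y_i}-\frac{Y_{n+1}}{X_{n+1}}\Bigr),
\]
and this expression vanishes when $i=n+1\le N$. For fixed $i<N$, the quantity $W_{n,i}+\Omega_N(\phi_{i+1}-\phi_i)\phi_{N-n}$ is therefore the same for all $n\ge i$. Since $W_{i,i}=1$, we obtain the Lemniscate matrix
\[
 W_{n,i}=1+\Omega_N(\phi_{i+1}-\phi_i)(\phi_{N-i}-\phi_{N-n}).
\]

\subsection{Verifying the Guarantees}

Define $u^k,v^k$ by~\eqref{eq:explicit} with $u^{N+1}=v^0=0$, and define $A$ by $Au^k=e_N-v^k$. That is,
\[
 A(e_k+\dots+e_N)=(e_N-X_ke_{k-1})/Y_k\qquad\forall\,0\le k\le N,
\]
where the term $X_0e_{-1}$ is zero. Then $A\one=e_N/Y_0$. The sequence $Y_k$ is nonincreasing, so subtracting consecutive equations shows that $A$ has nonpositive off-diagonal entries. The vector $\ell=A^\top\one$ has tail sums $\sum_{j\ge k}\ell_j=(1-X_k)/Y_k$. In the three cases these are $(1-X_k)/m$, the sequence $m,0,\dots,0$, and $\rho_k$. Each is nonnegative and nonincreasing, so $\ell\ge0$. By~\eqref{eq:chord} and~\eqref{eq:key}, $Z$ vanishes on the basis $u^0,\dots,u^N$ and on all its pairwise differences. Hence $Z=0$.

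Now run $W$ on any instance, translated so that $x_\star=0$ and $f_\star=0$. As in~\cite{SW26}, use the variables $y_i=x_i-g_i$ and $h_i=f(x_i)-\frac12\|g_i\|^2$, and put $c_i=\ip{y_i}{g_i}-h_i$. The standard inequality~\cite[Theorem~2.1.5]{Nes04}
\[
 f(x)\ge f(x')+\ip{\nabla f(x')}{x-x'}+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2,
\]
applied to pairs of points among $x_0,\dots,x_N,x_\star$, says that $h_i\ge0$, $c_j\ge0$, and $\ip{y_i}{g_j}\le h_i+c_j$. The last is an equality when $i=j$. Let $s=\sum_j\ell_jg_j$. Using the signs of $A$, and then $Z=0$ in each coordinate of $\mathbb R^d$, we get
\[
 \|g_N\|^2+\frac{2m}{Y_0}h_N+2m\sum_j\ell_jc_j
 \ \le\ \|g_N\|^2+2m\sum_{i,j}A_{i,j}\ip{y_i}{g_j}
 \ =\ 2m\ip{x_0}{s}-\|s\|^2 .
\]
The right side is at most $m^2\|x_0\|^2$. This proves the guarantee for $D\to G$. It also proves it for $D\to F$, where $Y_0=m$ and $\|g_N\|^2+2h_N=2f(x_N)$. For $F\to G$ we have $\ell=me_0$, so the right side equals $2m^2(c_0+f(x_0))$. Cancelling $2m^2c_0$ leaves $\|g_N\|^2\le2m^2f(x_0)$.

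\end{document}
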